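# The Limits of Residual Weighting in Non-Negative Marginal Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private marginals are usually made consistent and non-negative by weighted least squares. GReM-LNN (Mullins et al., 2024) does this efficiently with one weight per residual, and its authors leave open how the weights affect accuracy. We determine when some choice of weights keeps every reconstructed count accurate. For two-way marginals, geometrically decreasing weights lose only a logarithmic factor. For every workload with a marginal on three or more attributes, all weights lose a polynomial factor. With noise scale $\sigma$ and attributes of size $n$, there is a dataset on which some count has expected error $\Omega(\sigma n/\log^2 n)$, even if the weights are tuned with knowledge of the data and the noise. We also give a three-way workload with $M$ cells on which the best weights have error $\sigma\sqrt M$ up to logarithmic factors, so a single count can be as wrong as the whole noise vector is long. The cause is the quadratic loss: with a $p$-th power loss, the best error on this workload is $\sigma M^{1/p}$ up to logarithmic factors.

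## 1 Introduction

The Gaussian mechanism gives every released count a small error, but its answers can be negative and can contradict each other. Reconstruction methods repair this by fitting valid marginals to the noisy ones, most often by least squares [1, 2, 3, 4]. The fit tends to reduce the average error. It also moves error between counts, which matters to a user who relies on one particular count.

Mullins et al. [1] introduced GReM-LNN, a scalable method that fits residuals subject to non-negativity of the workload marginals. Its loss has one weight for each residual. They choose the weights heuristically, favoring residuals of low order, and ask how this choice affects reconstruction quality and optimizer convergence. We study the first part of their question: *can the weights be chosen so that every count stays nearly as accurate as its measurement?*

Earlier results are compatible with a positive answer. Abowd et al. [5] proved that non-negativity forces a logarithmic loss. For a list of counts and their total, they matched this bound by fitting the total first and then applying least squares. Particular methods such as truncation can be badly biased [5, 6], but we know of no lower bound beyond the logarithmic one that holds for all weights.

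We show that the answer depends on the order of the marginals. For two-way marginals, a steeper version of the weights in [1] loses only a logarithmic factor (Theorem 1). Any marginal of higher order forces a polynomial loss, however the lower-order residuals are treated (Theorem 2). For the workload of all three-way marginals, which is the one used in the experiments of [1], the loss can be as large as the elementary upper bound permits (Theorem 3). Both lower bounds concern ordinary Gaussian noise and the expected error of one fixed count.

## 2 Preliminaries

A dataset has $d$ categorical attributes, and attribute $i$ takes $n_i$ values. We write $n_\tau=\prod_{i\in\tau}n_i$ for a set $\tau$ of attributes, $a_+=\max(a,0)$, and $\mathbf 1_u$ for the indicator vector of a value $u$.

### 2.1 Marginals and residuals

A workload $\mathcal W$ is a collection of attribute sets. Its downward closure $\mathcal W^\downarrow$ includes the empty set. The marginal $\mu_\tau$ is the table of counts on $\tau$, and $\mu=(\mu_\tau)_{\tau\in\mathcal W^\downarrow}$ has $M=\sum_\tau n_\tau$ entries, called *cells*. A cell is *empty* if its true count is zero.

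Let $V\subseteq\mathbb R^M$ be the space of *consistent* families $\nu$, in which $\nu_\tau$ is obtained by summing $\nu_\gamma$ whenever $\tau\subseteq\gamma$. Let $V_+$ be the set of its non-negative elements.

A *line* of a table is obtained by varying one coordinate and fixing the others. A table is *pure* if all its line sums vanish. The orthogonal projection onto pure tables is
$$\Pi_\tau=\bigotimes_{i\in\tau}\Big(I-\tfrac1{n_i}\mathbf 1\mathbf 1^\top\Big),\qquad \Pi_\emptyset=1 .$$
Each row of $\Pi_\tau$ has $\ell_1$ norm at most $2^{|\tau|}$. The $\tau$-residual of [1, 7] is $D_\tau\nu_\tau$ for a differencing matrix with $D_\tau^\top(D_\tau D_\tau^\top)^{-1}D_\tau=\Pi_\tau$, so it carries the same information as $\Pi_\tau\nu_\tau$. Every $\nu\in V$ has the orthogonal decomposition
$$\nu_\gamma(t)=\sum_{\tau\subseteq\gamma}\frac{(\Pi_\tau\nu_\tau)(t_\tau)}{n_{\gamma\setminus\tau}}. \tag{1}$$
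A pure table on a maximal set of $\mathcal W^\downarrow$, with all other tables set to zero, is an element of $V$.

### 2.2 Private measurements and error

We suppose that each cell is measured with independent $\mathcal N(0,\sigma^2)$ noise. This satisfies $|\mathcal W^\downarrow|/(2\sigma^2)$-zCDP [8], and reconstruction is post-processing. The unconstrained reconstruction GReM-MLE is the orthogonal projection of the measurements onto $V$ [1, Theorem 3]. We write it as $\tilde\mu=\mu+\xi$. The vector $\xi$ is an isotropic Gaussian on $V$ with scale $\sigma$, so $\mathbb E\|\xi\|_\infty\le\sigma\sqrt{2\log 2M}$.

For a reconstruction $\hat\mu$, let $e=\hat\mu-\mu$. Its *per-query error* is
$$\operatorname{err}(\hat\mu)=\max_{\tau,t}\ \mathbb E\,|e_\tau(t)| .$$
This is the absolute-error version of the criterion in [5]. Our lower bounds hold for $\operatorname{err}(\hat\mu)$, and our upper bounds in Theorem 1 and Proposition 1 hold for the larger quantity $\mathbb E\|e\|_\infty$.

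### 2.3 Non-negative reconstruction

For weights $w_\tau>0$ and an exponent $p\ge2$, define
$$\hat\mu=\arg\min_{\nu\in V_+}L(\nu-\tilde\mu),\qquad L(\rho)=\sum_{\tau\in\mathcal W^\downarrow}w_\tau\|\Pi_\tau\rho_\tau\|_p^p. \tag{2}$$
By Eq. (1), $L$ is strictly convex and coercive on $V$, so the minimizer is unique. GReM-LNN, applied to the residuals of $\tilde\mu$, is the case $p=2$ and $w_\tau=2^{-|\tau|}$. We often use the following optimality condition:
$$\langle\nabla L(\hat\mu-\tilde\mu),\Delta\rangle\ge0\quad\text{for all }\Delta\in V\text{ with }\Delta\ge0\text{ wherever }\hat\mu=0. \tag{3}$$

Related methods minimize a quadratic loss over all data distributions [2], over locally consistent marginals [3], or over distributions with a sampled support [4]. Abowd et al. [5] study non-negative least squares and a sequential variant experimentally on two-way tables. Barak et al. [9] instead minimize a maximum deviation by linear programming. Any $\ell_\infty$ projection of $\tilde\mu$ onto $V_+$ has error at most $2\|\xi\|_\infty$, so the constraints themselves do not force a polynomial loss.

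## 3 Good Weights for Two-Way Marginals

We first show that favoring low-order residuals works for every two-way workload. The guarantee is deterministic.

**Theorem 1.** *Suppose every set in $\mathcal W$ has at most two attributes. Let $\Lambda=7+5\log\max_i n_i$, and take $p=2$ and $w_\tau=\theta^{-|\tau|}$ with $\theta\ge32d\Lambda$. For every dataset and every $\tilde\mu\in V$, the solution of Eq. (2) satisfies*
$$\|\hat\mu-\mu\|_\infty\le7\Lambda\,\|\tilde\mu-\mu\|_\infty .$$

Under Gaussian noise the expected maximum error is therefore $O(\sigma\log^{3/2}M)$. The steep weights keep the total and the one-way marginals accurate. The main step is to show that accurate margins then force accurate cells.

**Lemma 1.** *Let $\mu\ge0$, $y$ and $\hat\mu\ge0$ be $n_1\times n_2$ tables. Suppose $\hat\mu$ is nearest to $y$ in Euclidean norm among non-negative tables with the same row and column sums as $\hat\mu$. Suppose also that the entries of $y-\mu$, and the row sums, column sums and total of $\hat\mu-\mu$, are at most $\beta$ in absolute value. Then $\|\hat\mu-\mu\|_\infty\le(7+5\log n_1)\beta$.*

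This projection is a quadratically regularized transport problem; see [10] for other stability results about such problems. Lemma 1 assumes nothing about the sizes of the counts or the pattern of empty cells. Both results are proved in Appendix A.

## 4 Lower Bounds for Higher-Order Marginals

A non-negative fit tends to put spurious mass in empty cells. We build datasets in which consistency passes the effect of many empty cells along a chain to a few counts.

### 4.1 A halving chain

For $T\ge1$, let $\Omega$ consist of $\omega^{\rm in}=(0,0,0)$, $\omega^{\rm out}=(T,T,T)$, and the three permutations of $(i,i,i+1)$ for each $0\le i<T$. Define
$$v(\omega)=(-\tfrac12)^{\max\omega}\quad(\omega\ne\omega^{\rm out}),\qquad v(\omega^{\rm out})=-(-\tfrac12)^T .$$
Then $|\Omega|=3T+2$ and $\sum_\omega|v(\omega)|\le4$. For $l\in\{1,2,3\}$ and $0\le i\le T$, the *class* $(l,i)$ is the set of triples with $\omega_l=i$.

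**Lemma 2.** *Every class has at most three elements, and $v$ sums to zero over it. Let $f$ map $\Omega$ to a normed space. Suppose that $\|f(\omega^{\rm out})\|\le\delta2^{-T}$ and that the sum of $f$ over each class $(l,i)$ has norm at most $\delta2^{-i}$. Then $\|f(\omega)\|\le(T+2)\,\delta\,|v(\omega)|$ for all $\omega$.*

Chains of this kind are a familiar source of ill-conditioning. They appear in the universality theorems for three-way transportation polytopes [11] and local marginal polytopes [12], and in lower bounds for array scaling [13]. Our conversion of class sums to line sums in Appendix B adapts a construction of De Loera and Onn [11]. Ill-conditioning alone does not give our results, because the noise is random and the weights could be chosen to counteract it.

### 4.2 A single marginal

Let $\gamma$ be a maximal set in $\mathcal W$. We call a reconstruction $\hat\mu\in V_+$ *least squares on $\gamma$* if $\hat\mu_\gamma$ is always nearest to $\tilde\mu_\gamma$ in Euclidean norm among non-negative tables with the same line sums as $\hat\mu_\gamma$. The line sums themselves may be chosen in any way.

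For $p=2$, the solution of Eq. (2) has this property. Adding a pure table to $\hat\mu_\gamma$ preserves consistency and changes the loss by $w_\gamma$ times the change in $\|\hat\mu_\gamma-\tilde\mu_\gamma\|_2^2$. This remains true if the weights depend on the data and the noise.

**Theorem 2.** *Let $\gamma$ be a maximal set in $\mathcal W$ with $k\ge3$ attributes, each of size $n$, where $n$ is sufficiently large in terms of $k$. There is a dataset on which every reconstruction that is least squares on $\gamma$ satisfies*
$$\operatorname{err}(\hat\mu)\ge c_k\,\frac{\sigma n}{\log^2n},$$
*where $c_k>0$ depends only on $k$. This error occurs in a cell of $\gamma$ or of one of its $(k-1)$-way margins.*

The bound is tight for these cells up to the logarithmic factor. Indeed, the truncated table $(\tilde\mu_\gamma)_+$ has expected error at most $\sigma$ in each cell and $\sigma n$ in each line sum. By Eq. (1), truncation is the solution of Eq. (2) for $\mathcal W=\{\gamma\}$, $p=2$ and $w_\tau=1/n_{\gamma\setminus\tau}$. So on the top two orders, no weights improve on the worst-case error of truncation by more than $O(\log^2n)$.

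The proof, in Appendix B, uses only the noise in the $\gamma$-residual. It therefore applies to any measurement design in which that residual has covariance $\sigma^2D_\gamma D_\gamma^\top$, including ResidualPlanner [7]. For $\mathcal W=\{\gamma\}$, local and global non-negativity coincide. The theorem then also covers non-negative least squares with one weight per marginal, and the sequential method of [5] when $\gamma$ is fitted last.

Theorems 1 and 2 together classify all workloads.

**Corollary 1.** *Fix $\mathcal W$ and let $p=2$. Weights with per-query error $\sigma\log^{O(1)}M$ on all datasets exist for every choice of domain sizes if and only if every set in $\mathcal W$ has at most two attributes.*

### 4.3 All three-way marginals

Comparing the loss at $\hat\mu$ with the loss at $\mu$ gives an upper bound for every workload.

**Proposition 1.** *If every set in $\mathcal W$ has at most $k$ attributes and all weights equal one, the solution of Eq. (2) satisfies $\|e\|_\infty\le(1+4^kM^{1/p})\|\xi\|_\infty$.*

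This estimate allows the entire loss to be concentrated in one cell. The next theorem shows that this can happen, up to logarithmic factors, for all weights.

**Theorem 3.** *Fix $p\ge2$ and let $n$ be sufficiently large. Let $\mathcal W$ consist of all three-way marginals on five attributes of sizes $n,m,m,m,m$, where $m=9\lceil\log_2n\rceil+7$, so that $M=\Theta(n\log^2n)$. For every fixed choice of positive weights, there is a dataset on which the solution of Eq. (2) satisfies*
$$\operatorname{err}(\hat\mu)\ge c_p\,\sigma n^{1/p},$$
*where $c_p>0$ depends only on $p$.*

To see the idea for $p=2$, think of the large attribute as a region. All regions but one share a pattern of empty cells. In each of them, the fit can follow the noise in one direction by putting mass about $\sigma/\sqrt n$ in empty cells. If it does so, the regions together accumulate spurious mass $\sigma\sqrt n$. Preventing this requires a penalty on the empty cells so large that some count is displaced by $\sigma\sqrt n$. Appendix C gives the proof.

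| Setting | Lower bound for all weights | Achieved by some weights |
|---|---|---|
| Two-way workloads, $p=2$ | — | $O(\sigma\log^{3/2}M)$ |
| One $k$-way table, $k\ge3$, top two orders, $p=2$ | $\Omega(\sigma n/\log^2n)$ | $\sigma n$ |
| Workload of Theorem 3 | $\Omega(\sigma(M/\log^2M)^{1/p})$ | $O(\sigma M^{1/p}\sqrt{\log M})$ |

*Table 1: Worst-case per-query error of Eq. (2).*

## 5 Discussion

Residual weights can protect every count in a two-way workload, and they cannot do so at any higher order. A guarantee for every count requires a change to the method. One option that keeps the loss separable over residuals is to take $p=\log M$, for which Proposition 1 gives error $O(\sigma\sqrt{\log M})$ for marginals of bounded order.

**Limitations.** The lower bounds are asymptotic and use structured datasets with polynomially large counts. They concern the worst count and do not conflict with the gains in average error reported in [1]. They do not cover methods that weight individual cells differently, such as ReWeighted Fitting [5]. We analyze exact minimizers and do not address the convergence part of the question in [1].

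**Future Work and Broader Impacts.** For one $n\times n\times n$ table with all margins counted and $p=2$, the best error lies between $\sigma n$ and $\sigma n^{3/2}$ up to logarithmic factors, and its exact order is open. It would also be useful to know whether losses with large $p$ can be minimized as cheaply as the quadratic loss. Errors that fall unevenly across groups can lead to unfair decisions [14]. Our examples suggest reporting the largest errors along with the average when evaluating a reconstruction method.

## Appendix A: Upper Bound Proofs

**Proof of Lemma 1.** We may assume $\beta>0$. By the KKT conditions, there are vectors $a,b$ such that
$$\hat\mu(u,v)=\big(y(u,v)+a_u-b_v-\beta\big)_+,$$
where we have shifted $b$ by a constant for convenience. Since $\mu\ge0$ and $|y-\mu|\le\beta$, the table $e=\hat\mu-\mu$ satisfies
$$a_u-b_v-2\beta\le e(u,v)\le(a_u-b_v)_+. \tag{4}$$

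Let $G=\max a-\min b$. We claim that $G\le5\beta(1+\log n_1)$, and may assume $G>5\beta$. For $s\in(\min b,\max a)$, the sets $I=\{u:a_u>s\}$ and $J=\{v:b_v<s\}$ are nonempty. Write $e(A)$ for the sum of $e$ over $A$. By Eq. (4), $e\le0$ on $I^c\times J^c$, so
$$\begin{aligned}e(I\times J)&=e(I\times[n_2])+e([n_1]\times J)-e([n_1]\times[n_2])+e(I^c\times J^c)\\&\le(|I|+|J|+1)\beta\le3|I||J|\beta .\end{aligned}$$
On $I\times J$ we have $e(u,v)\ge a_u-s-2\beta$. Hence the piecewise linear function $\Phi(s)=\sum_u(a_u-s)_+$ satisfies
$$\Phi(s)\le5\beta|I|=-5\beta\,\Phi'(s)$$
at all but finitely many points of the interval. In particular $\Phi(\min b)\le5\beta n_1$. Integrating gives
$$5\beta\le\Phi(\max a-5\beta)\le5\beta n_1\exp\Big(-\frac{G-5\beta}{5\beta}\Big),$$
which proves the claim.

Eq. (4) now gives $e\le G_+$. For the other direction, suppose $e(u,v)<-\beta$. Row $u$ and column $v$ have sums at least $-\beta$, so each contains a positive entry. By Eq. (4), $a_u>\min b$ and $b_v<\max a$. Therefore $e(u,v)\ge-G-2\beta$. ∎

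**Proof of Theorem 1.** Let $\beta=\|\tilde\mu-\mu\|_\infty$, $\rho=\hat\mu-\tilde\mu$, $R=\|\rho\|_\infty$ and $\kappa=8d/\theta$. Condition (3) reads
$$\sum_\tau\theta^{-|\tau|}\langle\Pi_\tau\rho_\tau,\Delta_\tau\rangle\ge0,$$
and $\|\Pi_\tau\rho_\tau\|_\infty\le2^{|\tau|}R$.

*The total.* First take $\Delta$ to be the marginals of the uniform distribution. If $\hat\mu_\emptyset>0$, also take $\Delta=-\hat\mu/\hat\mu_\emptyset$. In both cases every table of $\Delta$ has $\ell_1$ norm one, so the terms with $\tau\neq\emptyset$ contribute at most $(2d/\theta+2d^2/\theta^2)R\le\kappa R$. Thus $\rho_\emptyset\ge-\kappa R$, and $\rho_\emptyset\le\kappa R$ unless $\hat\mu_\emptyset=0$. In that case $e_\emptyset\le0$. Hence $|e_\emptyset|\le\beta+\kappa R$.

*One-way marginals.* If $e_i\le0$ everywhere, then $\|e_i\|_\infty\le|e_\emptyset|$. Otherwise let $u$ maximize $e_i$, so that $\hat\mu_i(u)>0$. For each $\{i,j\}\in\mathcal W$ choose $v_j$ with $\hat\mu_{ij}(u,v_j)>0$. For any $u'\ne u$, apply condition (3) with
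$$\Delta_i=\mathbf 1_{u'}-\mathbf 1_u,\qquad\Delta_{ij}=\Delta_i\otimes\mathbf 1_{v_j},$$
and all other tables zero. This gives $\rho_i(u)-\rho_i(u')\le\kappa R$. So the entries of $e_i$ differ by at most $2\beta+\kappa R$, and their mean is $e_\emptyset/n_i$. In either case $\|e_i\|_\infty\le3\beta+2\kappa R$.

*Two-way marginals.* Each pair in $\mathcal W$ is maximal, so $\hat\mu$ is least squares on it, as shown in Section 4.2. Lemma 1 applies with $3\beta+2\kappa R$ in place of $\beta$. Since $R\le\|e\|_\infty+\beta$ and $2\kappa\Lambda\le\frac12$,
$$\|e\|_\infty\le\Lambda(3\beta+2\kappa R)\le3\Lambda\beta+\tfrac12(\|e\|_\infty+\beta).$$
Rearranging proves the theorem. ∎

**Proof of Proposition 1.** Let $\rho=\hat\mu-\tilde\mu$. Since $\mu$ is feasible,
$$\|\Pi_\tau\rho_\tau\|_\infty\le L(\rho)^{1/p}\le L(-\xi)^{1/p}\le2^kM^{1/p}\|\xi\|_\infty .$$
Eq. (1) has at most $2^k$ terms, and $e=\rho+\xi$. ∎

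## Appendix B: Lower Bound for a Single Marginal

**Proof of Lemma 2.** For $\omega\ne\omega^{\rm out}$, call $\max\omega$ the level of $\omega$. For $i<T$, the class $(l,i)$ consists of one triple of level $i$ and two of level $i+1$. The class $(l,T)$ consists of one triple of level $T$ and $\omega^{\rm out}$. This proves the first statement.

Every triple of level $i$ belongs to some class $(l,i)$. So the largest norm $G_i$ of $f$ at level $i$ satisfies $G_T\le2\delta2^{-T}$ and $G_i\le2G_{i+1}+\delta2^{-i}$. By downward induction, $2^iG_i\le(T-i+2)\delta$. ∎

**Proof of Theorem 2.** Let $\gamma=\{1,\dots,k\}$. Constants in this proof depend only on $k$. Choose $b=2^T$ with $6b\le n<12b$.

*A coarse table.* Let $\mathcal C$ be the set of classes, and let
$$P=\{1,2,3\}\times\Omega\times\mathcal C\times\{0,1\}^{k-3}.$$
Let $s(r,l)$ equal $0$, $1$ or $-1$ according as $r-l$ is $0$, $1$ or $2$ modulo $3$. Define a table on $P$ by
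$$h\big(r,\omega,(l,i),\zeta\big)=\begin{cases}(-1)^{|\zeta|}\,s(r,l)\,v(\omega)&\text{if }\omega_l=i,\\0&\text{otherwise.}\end{cases}$$
Its line sums in direction 2 vanish by Lemma 2. A line in any other direction either misses the support of $h$ or meets it in two points with opposite values. So $h$ is pure. Its support has $O(T)$ points.

*The dataset.* To the elements of each factor of $P$, assign disjoint groups of values of the corresponding attribute. A triple $\omega$ receives $b|v(\omega)|$ values, a class $(l,i)$ receives $b2^{-i}$ values, and every other element receives $b$ values. This takes at most $6b$ values of each attribute. The remaining values are unused.

Each $z\in P$ now defines a block of $|z|$ cells, and
$$|z|\ge b^kh(z)^2. \tag{5}$$
Let $S$ be the union of the blocks in the support of $h$. The block $z^0=(2,\omega^{\rm in},(1,0),0)$ is a cube of side $b$ with $h(z^0)=1$. Put $K=\lceil4\sigma n^{k+1}\rceil$ records in each cell of $S\setminus z^0$ and none elsewhere. Attributes outside $\gamma$ are set arbitrarily.

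Let $B$ be the largest expected absolute error of a cell or line sum of $\hat\mu_\gamma$. We may assume $B\le\sigma n$. Put $\delta=n^{k-1}B$, and let $e(z)$ be the sum of $e_\gamma$ over block $z$.

*Step 1: Little mass lies outside $S$.* Outside $S$ we have $e_\gamma=\hat\mu_\gamma\ge0$. Call a line *void* if it misses $S$. The expected mass on a void line is at most $B$. The *slab* of a triple consists of the cells whose second coordinate lies in its group. The slab of a class is defined in the same way by the third coordinate.

Consider a cell outside $S$ in the slab of the class $(l,i)$. If its second coordinate is not in the group of a member of this class, its line in direction 1 is void. Otherwise, its first coordinate is in group $l$, or a coordinate other than the second and third is unused. Then its line in direction 2 is void. The slab contains at most $n^{k-1}2^{-i}$ lines in each of these directions. So its expected mass outside $S$ is at most $2\delta2^{-i}$.

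A cell outside $S$ in the slab of $\omega$ lies either in the slab of one of the three classes containing $\omega$, or on a void line in direction 1. Since $2^{-\omega_l}\le2|v(\omega)|$, the expected mass outside $S$ in this slab is at most $13\delta|v(\omega)|$.

*Step 2: All block sums in $S$ have small error.* Let $z,z'$ be the two support points on a line of $P$ in a direction other than 2, and let $\omega$ be their triple. At most $n^{k-1}|v(\omega)|$ lines of the full table pass through block $z$ in this direction. They lie in the slab of $\omega$, and their union meets $S$ in $z\cup z'$. By Step 1,
$$\mathbb E|e(z)+e(z')|\le14\delta|v(\omega)| .$$
These pairs join the support points with triple $\omega$ into the product of a hexagon and a $(k-3)$-cube, a graph of diameter $k$. Set $f(\omega)=e(2,\omega,(1,\omega_1),0)$. Every support point $z$ with triple $\omega$ then satisfies
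$$\mathbb E\Big|e(z)-\frac{h(z)}{v(\omega)}f(\omega)\Big|\le14k\delta|v(\omega)|. \tag{6}$$

Next fix a class $(l,i)$ and take $r\equiv l+1 \pmod 3$. The same argument in direction 2, within the slab of the class, gives
$$\mathbb E\Big|\sum_{\omega:\,\omega_l=i}e\big(r,\omega,(l,i),0\big)\Big|\le3\delta2^{-i}.$$
At these points $h=v(\omega)$ and $|v(\omega)|\le2^{-i}$. By Eq. (6), the sum of $f$ over the class has expected absolute value $O(\delta2^{-i})$. The block defining $f(\omega^{\rm out})$ has only $b^{k-2}$ cells, so $\mathbb E|f(\omega^{\rm out})|\le\delta2^{-T}$. We apply Lemma 2 with the norm $\mathbb E|\cdot|$, and then Eq. (6), to obtain
$$\mathbb E|e(z)|=O\big(T\delta\,|h(z)|\big)\quad\text{for all $z$ in the support of }h. \tag{7}$$

*Step 3: A direction correlated with the noise.* Let $\Delta^0$ equal $h(z)/|z|$ on each block $z$, and zero elsewhere. It is pure, because the blocks along a line of $P$ have the same cross-section.

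Partition $z^0$ into $(b/2)^k$ cubes $Q$ of side two. Let $\chi_Q$ be the pure table with alternating entries $\pm1$ on $Q$. Define the pure table
$$\Delta=\Delta^0+b^{-k}\sum_Q\operatorname{sign}\langle\chi_Q,\xi_\gamma\rangle\,\chi_Q .$$
Its entries on $z^0$ lie in $[0,2b^{-k}]$, so $\Delta\ge0$ on every empty cell. Since $e_\gamma\ge0$ on $z^0$, Eqs. (5) and (7) give
$$\mathbb E|\langle\Delta,e_\gamma\rangle|\le2\sum_z\frac{|h(z)|}{|z|}\,\mathbb E|e(z)|=O\Big(\frac{T^2\delta}{b^k}\Big)=O\Big(\frac{T^2B}{n}\Big). \tag{8}$$

The variables $\langle\chi_Q,\xi_\gamma\rangle$ are independent $\mathcal N(0,2^k\sigma^2)$, and $\|\Delta^0\|_2^2=O(T/b^k)$ by Eq. (5). So $\langle\Delta,\xi_\gamma\rangle$ has mean $c\sigma$, where $c=2^{-k/2}\sqrt{2/\pi}$, and variance $O(\sigma^2T/b^k)$. For large $n$, it is at least $c\sigma/2$ with probability at least $3/4$.

*Step 4: Optimality.* By Markov's inequality, $\hat\mu_\gamma$ is positive on all non-empty cells with probability at least $1-n^kB/K\ge3/4$. On this event, adding a small positive multiple of $\Delta$ to $\hat\mu_\gamma$ preserves non-negativity and all line sums. The least-squares property gives $\langle\Delta,e_\gamma-\xi_\gamma\rangle\ge0$.

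Thus $\langle\Delta,e_\gamma\rangle\ge c\sigma/2$ with probability at least $1/2$. Comparing with Eq. (8) yields $B=\Omega(\sigma n/T^2)$. ∎

## Appendix C: Lower Bound for All Three-Way Marginals

**Proof of Theorem 3.** Number the attributes $0,\dots,4$. Attribute 0 has values $1,\dots,n$, which we call regions. After permuting attributes $1,2,3$, we may assume $w_{014}\le w_{024}$ and $w_{014}\le w_{034}$. Let
$$T=\lfloor(1-1/p)\log_2n\rfloor,\qquad\eta=2^{-T}.$$
For large $n$ we have $9T+7\le m\le2^T$. Constants in this proof depend only on $p$.

*Profiles.* For $\omega\in\Omega$, set $\bar\omega=\omega$, except that $\bar\omega^{\rm out}=(T+1,T,T)$. For each $\omega$ and each cyclic shift $(j,j',j'')$ of $(1,2,3)$, define an antisymmetric $4\times4$ matrix $s$, called a *profile*. With $\alpha_l=(-2)^{\bar\omega_l}$, its entries are
$$s_{4l}=\alpha_l\ \ (l=1,2,3),\qquad s_{jj'}=\alpha_j,\qquad s_{j'j''}=\alpha_j+\alpha_{j'},\qquad s_{j''j}=0 .$$
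The value of attribute $i\in\{1,\dots,4\}$ in this profile is row $i$ of $s$. The following properties are immediate.

1. Row 4 encodes $\bar\omega$, and we denote it by $\bar\omega$. Row $j$ depends only on $\bar\omega_j$, and we denote it by $g_j(\bar\omega_j)$.
2. Rows $j$ and $j'$ sum to zero. Row 4 sums to $\alpha_1+\alpha_2+\alpha_3$, and row $j''$ sums to the negative of this. The quantity is $3$ if $\omega=\omega^{\rm in}$ and zero otherwise.
3. The largest absolute entries of the $9T+6$ profiles add up to $O(2^T)$.

Pad each of the four domains to size $m$ with dummy values, and call one of them $\bot$. In formulas that use the entries of a value, a dummy counts as the zero vector. A pair $(u,u')$ of values of attributes $i\ne j$ is *occupied* if it occurs in some profile. By antisymmetry, an occupied pair satisfies $u_j+u'_i=0$.

*The dataset.* Let $K=\lceil6M\sigma\sqrt n\rceil$. Each region $x<n$ contains $K$ copies of every profile. Region $n$ contains $K$ copies of each of the $m^4$ combinations of values. So every empty cell lies in a region $x<n$ and involves an unoccupied pair or a dummy value. Let $B=\max(\sigma,\operatorname{err}(\hat\mu))$. We may assume $B\le\sigma\sqrt n$.

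*Step 1: Two regions with little spurious mass.* For $\nu\in V_+$ and $x<n$, define
$$\ell_x(\nu)=\sum_{i\ne j}\ \sum_{(u,u')\text{ unoccupied}}(1+\|u\|_\infty)\,\nu_{0ij}(x,u,u'),$$
where $i,j$ range over $\{1,\dots,4\}$. Fix $i$, $j$ and $u$. By consistency,
$$\sum_{x<n}\ \sum_{u':\,(u,u')\text{ unocc.}}\hat\mu_{0ij}(x,u,u')=e_i(u)-e_{0i}(n,u)-\sum_{u':\,(u,u')\text{ occ.}}\big(e_{ij}(u,u')-e_{0ij}(n,u,u')\big).$$
The expectation is at most $2B(1+N_u)$, where $N_u$ is the number of profiles whose row $i$ is $u$. By property 3 and $m\le2^T$, we get $\sum_{x<n}\mathbb E\,\ell_x(\hat\mu)=O(B/\eta)$. We can therefore fix distinct regions $x,x'<n$ with
$$\mathbb E\big[\ell_x(\hat\mu)+\ell_{x'}(\hat\mu)\big]=O\Big(\frac B{\eta n}\Big). \tag{9}$$

*Step 2: A nearly feasible direction.* Define $H$ by
$$H_{0j4}=(\mathbf 1_x-\mathbf 1_{x'})\otimes\sum_{\omega\in\Omega}v(\omega)\,\mathbf 1_{g_j(\omega_j)}\otimes\mathbf 1_{\bar\omega}\quad(j=1,2,3),$$
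$$H_{04}=(\mathbf 1_x-\mathbf 1_{x'})\otimes\sum_{\omega\in\Omega}v(\omega)\,\mathbf 1_{\bar\omega},$$
with all other tables zero. Summing $H_{0j4}$ over attribute $j$ gives $H_{04}$. Summing it over attribute 0 gives zero, and so does summing over attribute 4, by Lemma 2. Hence $H\in V$, and $0<\|H\|_2\le32$.

By property 1, every pair used in $H$ is occupied except $(g_1(T),\bar\omega^{\rm out})$ in table $014$, where $H=\pm\eta$. Let $\omega^*=(T,T-1,T-1)$, and let $J\in V$ be the following pure table on $014$:
$$J=(\mathbf 1_x+\mathbf 1_{x'}-2\cdot\mathbf 1_n)\otimes(\mathbf 1_{g_1(T)}-\mathbf 1_{g_1(T+1)})\otimes(\mathbf 1_{\bar\omega^{\rm out}}-\mathbf 1_{\omega^*}).$$
In regions $x$ and $x'$, it equals one at the exceptional pair. Its negative entries in these regions are at $(g_1(T),\omega^*)$ and $(g_1(T+1),\bar\omega^{\rm out})$, which are occupied. Therefore
$$\eta J\pm H\ge0\quad\text{on every empty cell.} \tag{10}$$

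*Step 3: A functional that detects this direction.* Write $\Sigma(u)$ for the sum of the entries of $u$. For $\nu\in V_+$, consistency gives
$$\phi_x(\nu):=\sum_{i=1}^4\sum_u\Sigma(u)\,\nu_{0i}(x,u)=\sum_{1\le i<j\le4}\ \sum_{u,u'}(u_j+u'_i)\,\nu_{0ij}(x,u,u').$$
Occupied pairs contribute zero, so $|\phi_x(\nu)|\le\ell_x(\nu)$. The same holds for $x'$.

Let $\pi(i)=4$ for $i\le3$, and let $\pi(4)=1$. Define
$$\Psi=\sum_{i=1}^4\ \sum_{(u,u')\text{ occupied}}\Sigma(u)\,(\mathbf 1_x-\mathbf 1_{x'})\otimes(\mathbf 1_u-\mathbf 1_\bot)\otimes(\mathbf 1_{u'}-\mathbf 1_\bot).$$
Here $(u,u')$ are values of attributes $i$ and $\pi(i)$, and each term is placed in the table $\{0,i,\pi(i)\}$. By property 2, at most twelve terms are nonzero. Thus $\Psi$ consists of pure tables on $014$, $024$ and $034$, and $\|\Psi\|_1=O(1)$.

Expand each $\nu_{0i}(x,u)$ in $\phi_x$ as a sum over attribute $\pi(i)$, and likewise for $x'$. This shows that $\langle\Psi,\nu\rangle$ differs from $\phi_x(\nu)-\phi_{x'}(\nu)$ only by cells of regions $x,x'$ with unoccupied pairs, each with a bounded coefficient. Hence
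$$|\langle\Psi,\nu\rangle|=O\big(\ell_x(\nu)+\ell_{x'}(\nu)\big)\quad\text{for all }\nu\in V_+. \tag{11}$$
The family $H$ vanishes at dummy values, and every $g_j(\cdot)$ has sum zero. So the only term of $\Psi$ that meets $H$ has $i=4$, $u=\omega^{\rm in}$ and $u'=g_1(0)$. It gives $\langle\Psi,H\rangle=6$.

*Step 4: Good inputs.* Regard $\hat\mu$ and $\rho=\hat\mu-\tilde\mu$ as functions of the input $\tilde\mu\in V$. For a constant $C$, call an input *good* if

- (a) $\hat\mu$ is positive on every non-empty cell;
- (b) $|\langle\Psi,\hat\mu\rangle|\le CB/(\eta n)$;
- (c) $|\Pi_{014}\rho_{014}|\le CB$ on the twelve cells in the support of $J$.

By Markov's inequality, (a) fails with probability at most $MB/K\le1/6$. For large $C$, the same bound holds for (b) by Eqs. (9) and (11). It also holds for (c), since each entry of $\Pi_{014}\rho_{014}$ has expected absolute value at most $8B+\sigma\le9B$. So the input is good with probability at least $1/2$.

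*Step 5: Good inputs form a thin set.* Suppose that $\tilde\mu$ and $\tilde\mu'=\tilde\mu+\lambda H$ are both good, with $\lambda>0$. Let
$$r=\rho'-\rho=\hat\mu'-\hat\mu-\lambda H .$$
By (a) and Eq. (10), condition (3) applies at $\hat\mu$ with direction $r+\lambda\eta J$, and at $\hat\mu'$ with direction $-r+\lambda\eta J$. Adding the two inequalities gives
$$\langle\nabla L(\rho')-\nabla L(\rho),r\rangle\le\lambda\eta\,\langle\nabla L(\rho)+\nabla L(\rho'),J\rangle .$$

Since $J$ is a pure table on $014$, condition (c) bounds the right side by $O(w_{014}\lambda\eta B^{p-1})$. For the left side we use the standard inequality
$$(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p .$$
It shows that the left side is at least $2^{2-p}\sum_\tau w_\tau\|\Pi_\tau r_\tau\|_p^p$. This is $\Omega(w_{014}|\langle\Psi,r\rangle|^p)$, because $\Psi$ is pure, has bounded $\ell_1$ norm, and lies in tables of weight at least $w_{014}$. The weight cancels, leaving
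$$|\langle\Psi,r\rangle|^p=O(\lambda\eta B^{p-1}).$$

By (b), $|\langle\Psi,r\rangle|\ge6\lambda-2CB/(\eta n)$. So either $\lambda\le CB/(\eta n)$, or $|\langle\Psi,r\rangle|\ge\lambda$ and hence $\lambda^{p-1}=O(\eta B^{p-1})$. Since $\eta=\Theta(n^{-(p-1)/p})$, both cases give $\lambda\le\lambda_0$ for some $\lambda_0=O(Bn^{-1/p})$.

*Step 6: Anti-concentration.* Condition on the component of $\xi$ orthogonal to $H$. The coefficient of $H$ in $\xi$ has distribution $\mathcal N(0,\sigma^2/\|H\|_2^2)$. By Step 5, the coefficients that give a good input lie in an interval of length $\lambda_0$. Therefore
$$\frac12\le\Pr(\tilde\mu\text{ is good})\le\frac{\lambda_0\|H\|_2}{\sigma\sqrt{2\pi}}=O\Big(\frac{B}{\sigma n^{1/p}}\Big).$$
So $B=\Omega(\sigma n^{1/p})$. For large $n$ this exceeds $\sigma$, and hence $B=\operatorname{err}(\hat\mu)$. ∎
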